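# Analog Network Coding with Relay Memory in and beyond the Generalized High-SNR Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [6], Liu and Cai found the limiting rate of analog network coding (ANC) in a layered Gaussian relay network with nonnegative gains when all layers but one are in high SNR. Their relays multiply each symbol by a fixed number. We ask how much is gained when a relay may apply a $d\times d$ matrix to each block of $d$ symbols, cycling through $p$ matrices under an average power constraint. For one noisy layer and arbitrary real gains, we determine the limiting rate exactly. It depends on $p$ and $d$ only through $pd^2$. There is no improvement for nonnegative gains, and the supremum of the improvement over real gains is $\frac12\log(\pi/2)\approx0.326$ bit. We then show that the improvement is unbounded with two noisy layers. In a sequence of growing networks with nonnegative gains, the rate of memoryless linear relaying tends to zero, while blocks of two symbols approach the capacity, which tends to infinity. For every $d$, a similar sequence has vanishing rate at block length $d$ and unbounded rate at block length $d+1$.

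## I. Introduction

In a noiseless network with one source, scalar linear coding over a large enough field achieves the multicast capacity [1]. With more general demands, the nodes may have to operate on vectors [2], and the vectors may have to be long [3].

ANC carries scalar linear coding over to wireless networks: each relay amplifies the noisy sum that it hears [4]. Marić, Goldsmith, and Médard showed that full-power amplification approaches the capacity of a layered network when all relays are in high SNR [5]. Liu and Cai allowed one arbitrary layer to be noisy and called this the generalized high-SNR regime [6], [7]. For nonnegative gains, they showed that the best end-to-end SNR tends to the total power received at that layer. These papers, like the later work at general SNR [8], use one fixed amplification gain per relay.

More general linear relays are known to help in other settings. Memory helps in the relay channel with a direct link [9]. Time-varying gains help in diamond networks at low SNR [10] and in two-hop interference channels [11]. Wu, So, Pan, and Ma use an Alamouti code at the relays to improve semidefinite beamforming designs for multicast [12].

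In this paper, we determine how far linear relays can improve the result of [6]. The relays work on blocks of $d$ symbols and change their operation with period $p$, subject to average power constraints. With one noisy layer, the limiting SNR is the value of a semidefinite program restricted to rank $pd^2$. Thus block length $d$ is worth exactly as much as memoryless relaying with period $d^2$, and neither adds more than $\frac12\log(\pi/2)$ bit. With two noisy layers, both conclusions fail, even for nonnegative gains. In networks of growing size, one additional symbol per block can turn a vanishing rate into an unbounded one.

The rank-constrained program is the positive semidefinite Grothendieck problem studied in [13], [14], and its constant $\pi/2$ goes back to Grothendieck, Rietz, and Nesterov (see [14]). The passage from matrices to vectors in our upper bound also appears in [13], in a quantum setting. Our contribution for one noisy layer is to show that this program gives the exact rate for every $p$ and $d$. For two noisy layers, we use ideas from sum-networks [15] and from the encoding of polynomial equations in networks [16]. The new step there is to turn the failure of a small network to compute a sum into an SNR loss that compounds from stage to stage.

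Section II defines the schemes, and Section III constructs the encoding matrices. Section IV treats one noisy layer. Section V gives the examples with two noisy layers, and Section VI concludes.

We write matrices and column vectors in bold. The symbols $(\cdot)^{\mathsf T}$, $\|\cdot\|_F$, and $\|\cdot\|_*$ stand for the transpose, the Frobenius norm, and the sum of the singular values. The standard basis vectors are $\mathbf e_a$. Logarithms are binary.

## II. Network Model

The network has layers $\mathcal L_0=\{S\},\mathcal L_1,\dots,\mathcal L_L=\{D\}$ of full-duplex nodes with one antenna each. Node $j\in\mathcal L_k$ receives

$$y_j=\sum_{i\in\mathcal L_{k-1}}h_{i,j}x_i+z_j. \tag{1}$$

The noises are standard Gaussian and independent over nodes and time. The gains are known real constants and may be zero. We assume that every node lies on a path of nonzero gains from $S$ to $D$. Node $i$ has power $P_i>0$. As in [6], we put $P_{R,j}=(\sum_i h_{i,j}\sqrt{P_i})^2$.

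**Definition 1 (Block ANC Scheme).** Let $T=pd$, and let $\mathcal B$ be the set of real block-diagonal $T\times T$ matrices with $p$ blocks of size $d\times d$. Group the symbols of node $j$ into frames $\mathbf x_j,\mathbf y_j\in\mathbb R^T$, and give the source the input $\mathbf y_S=\mathbf u\sim\mathcal N(\mathbf 0,\mathbf I)$. A $(p,d)$ scheme assigns a matrix $\mathbf B_j\in\mathcal B$ to every $j\ne D$, with

$$\mathbf x_j=\mathbf B_j\mathbf y_j,\qquad E\|\mathbf x_j\|^2\le TP_j. \tag{2}$$

The schemes of [5], [6] have $p=d=1$. Schemes with $d=1$ are called memoryless. Each relay waits for one block before forwarding it. All paths to a node have the same length, so the blocks stay aligned.

**Definition 2 (Global Encoding Matrix).** Put $\mathbf F_S=\mathbf I$ and $\mathbf F_j=\sum_i h_{i,j}\mathbf B_i\mathbf F_i$. Then

$$\mathbf y_j=\mathbf F_j\mathbf u+\mathbf w_j, \tag{3}$$

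where $\mathbf w_j$ is Gaussian noise independent of $\mathbf u$. Its covariance is denoted by $\mathbf N_j$.

The space $\mathcal B$ has dimension $pd^2$ and is closed under products and transposition. Hence $\mathbf F_j,\mathbf N_j\in\mathcal B$. Also, $\mathbf N_j\succeq\mathbf I$ for $j\ne S$. The rate of the scheme is

$$R=\frac1T I(\mathbf u;\mathbf y_D)=\frac1{2T}\log\det\left(\mathbf I+\mathbf F_D^{\mathsf T}\mathbf N_D^{-1}\mathbf F_D\right). \tag{4}$$

The form of the source signal costs nothing. Fixed relays create $p$ parallel Gaussian channels with independent noises, and all powers depend only on the second moments of the separate blocks. Independent Gaussian blocks are therefore optimal.

## III. Balanced Basis of Encoding Matrices

To turn received power into rate without loss, a scheme must spread that power equally over the $T$ source symbols. The next theorem makes this possible while using all $pd^2$ dimensions of $\mathcal B$. The basis has the shift-and-multiply form known from dense coding [17], with multipliers adapted to given weights.

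**Theorem 1.** *Let $r=pd^2$ and $\lambda_1,\dots,\lambda_r\ge0$. There are $\mathbf E_1,\dots,\mathbf E_r\in\mathcal B$, orthogonal in the trace inner product, such that*

$$\|\mathbf E_a\|_F^2=T\quad\text{for all }a,\qquad \sum_a\lambda_a\mathbf E_a^{\mathsf T}\mathbf E_a=\Big(\sum_a\lambda_a\Big)\mathbf I. \tag{5}$$

*Proof.* We use the standard fact that a real symmetric matrix has constant diagonal in some orthonormal basis. Indeed, by continuity its quadratic form equals the average eigenvalue at some unit vector. The compression to the orthogonal complement has the same average eigenvalue, and induction applies.

Relabel the weights as $\lambda_{s,t}$, with $0\le s<d$ and $1\le t\le T$. For each $s$, the fact gives an orthogonal $T\times T$ matrix $\mathbf U_s$ with

$$\sum_t\lambda_{s,t}(\mathbf U_s)_{it}^2=\frac1T\sum_t\lambda_{s,t},\qquad i=1,\dots,T. \tag{6}$$

Let $\boldsymbol\Pi\in\mathcal B$ shift each block cyclically by one position, and define

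$$\mathbf E_{s,t}=\sqrt T\,\boldsymbol\Pi^s\operatorname{diag}(\mathbf U_s\mathbf e_t).$$

Matrices with different $s$ have disjoint supports. Those with the same $s$ are orthogonal and have squared norm $T$, because $\mathbf U_s$ has orthonormal columns. Finally, $\mathbf E_{s,t}^{\mathsf T}\mathbf E_{s,t}$ is diagonal with entries $T(\mathbf U_s)_{it}^2$. Summing (6) over $s$ gives (5). ∎

## IV. Upper and Lower Bounds to Block ANC Rate

### A. Layered Network with Noisy Layers

**Definition 3.** Declare some of the layers $1,\dots,L$ to be noisy. For every other layer $k\ge1$, replace $P_i$ by $P_i/\delta$ at all nodes $i\in\mathcal L_{k-1}$. Let $C_{p,d}$ be the limit, as $\delta\to0$, of the supremum of (4) over $(p,d)$ schemes. Put $C_\infty=\sup_{p,d}C_{p,d}$.

The limit exists by monotonicity. A single noisy layer gives the generalized high-SNR regime of [6], with the received powers of the other layers growing at a common rate.

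Following [6], we compare the network with an *ideal network*, in which only the noisy layers add noise. In the ideal network we impose power constraints only on the nodes that transmit into a noisy layer.

**Lemma 1.** *Suppose that a $(p,d)$ scheme for the ideal network satisfies its power constraints strictly, has a nonsingular noise covariance at $D$, and has rate $R$. Then $C_{p,d}\ge R$.*

*Proof.* Put $\alpha_k=1$ if $k=0$ or layer $k$ is noisy, and $\alpha_k=\alpha$ otherwise. In the actual network, let $j\in\mathcal L_k$ use $(\alpha_{k+1}/\alpha_k)\mathbf B_j$. The signals $\mathbf y_j/\alpha_k$ then evolve with the matrices $\mathbf B_j$ and the noises $\mathbf z_j/\alpha_k$. As $\alpha\to\infty$, they converge in mean square to the ideal signals. Hence the rate tends to $R$, and the constraints in front of the noisy layers hold for large $\alpha$. For each such $\alpha$, the other constraints hold once $\delta$ is small. ∎

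### B. Upper Bound to Block ANC Rate

Fix a layer $l$, and let $n=|\mathcal L_{l-1}|$ and $m=|\mathcal L_l|$. Let $\mathbf A$ be the $m\times n$ matrix with entries $A_{ji}=h_{i,j}\sqrt{P_i}$. Define

$$\Gamma_r=\max\left\{\|\mathbf A\mathbf V\|_F^2:\ \mathbf V\in\mathbb R^{n\times r}\text{ has rows of norm at most }1\right\}. \tag{7}$$

With $\mathbf Q=\mathbf V\mathbf V^{\mathsf T}$, this is the restriction to rank at most $r$ of the semidefinite program

$$\Gamma_\infty=\max\left\{\operatorname{tr}(\mathbf A\mathbf Q\mathbf A^{\mathsf T}):\ \mathbf Q\succeq0,\ Q_{ii}\le1\right\}. \tag{8}$$

**Theorem 2.** *For any powers and any layer $l$, every $(p,d)$ scheme has rate at most $\frac12\log(1+\Gamma_{pd^2})$.*

*Proof.* For $i\in\mathcal L_{l-1}$, put $\mathbf X_i=\mathbf B_i\mathbf F_i/\sqrt{P_i}\in\mathcal B$. By (2) and (3), $\|\mathbf X_i\|_F^2\le T$. For $j\in\mathcal L_l$, we have $\mathbf F_j=\sum_iA_{ji}\mathbf X_i$. Therefore

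$$
\begin{aligned}
R&\overset{(a)}{\le}\frac1{2T}\log\det\Big(\mathbf I+\sum_{j\in\mathcal L_l}\mathbf F_j^{\mathsf T}\mathbf F_j\Big)\\
&\overset{(b)}{\le}\frac12\log\Big(1+\frac1T\sum_{j\in\mathcal L_l}\|\mathbf F_j\|_F^2\Big)\\
&\overset{(c)}{\le}\frac12\log(1+\Gamma_{pd^2}).
\end{aligned}
$$

Here:

(a) holds because we may give the receiver all signals received at layer $l$ and all noises of the earlier layers;

(b) is concavity of the logarithm, applied to the eigenvalues;

(c) is (7), with row $i$ of $\mathbf V$ listing the $pd^2$ free entries of $\mathbf X_i/\sqrt T$. ∎

### C. Lower Bound to Block ANC Rate

**Theorem 3.** *If layer $l$ is the only noisy layer, then for all real gains and all $p,d\ge1$,*

$$C_{p,d}=\frac12\log\left(1+\Gamma_{pd^2}\right). \tag{9}$$

*In particular, $C_{1,d}=C_{d^2,1}$ and $C_\infty=\frac12\log(1+\Gamma_\infty)$.*

*Proof.* The matrix $\mathbf A$ does not depend on $\delta$, so Theorem 2 gives the upper bound. For the lower bound, put $r=pd^2$ and let $\mathbf V$ attain (7). Multiplying $\mathbf V$ on the right by an orthogonal matrix, we may assume that

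$$(\mathbf A\mathbf V)^{\mathsf T}\mathbf A\mathbf V=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad\sum_a\lambda_a=\Gamma_r>0.$$

Take the basis of Theorem 1 for these weights, and set

$$\mathbf X_i=\sum_aV_{ia}\mathbf E_a,\qquad \mathbf G_j=\sum_iA_{ji}\mathbf X_i.$$

Then $\|\mathbf X_i\|_F^2\le T$, and

$$\sum_j\mathbf G_j^{\mathsf T}\mathbf G_j=\sum_{a,b}\big((\mathbf A\mathbf V)^{\mathsf T}\mathbf A\mathbf V\big)_{ab}\mathbf E_a^{\mathsf T}\mathbf E_b=\Gamma_r\mathbf I. \tag{10}$$

We now realize these matrices in the ideal network. Nodes outside layers $l-1$ and $l$ use scalar multiples of $\mathbf I$. Node $i\in\mathcal L_{l-1}$ then receives $f_i\mathbf u$ for some scalar $f_i$, with $f_S=1$. If $l<L$, the output of node $j\in\mathcal L_l$ reaches $D$ with some scalar gain $g_j$. Each $f_i$ and $g_j$ is a nonzero polynomial in the chosen scalars, because distinct paths give distinct monomials. Choose the scalars so that none of these polynomials vanishes.

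Fix $0<\rho<1$. Node $i\in\mathcal L_{l-1}$ uses $\rho\sqrt{P_i}\,\mathbf X_i/f_i$, which satisfies its power constraint strictly. Node $j\in\mathcal L_l$ then receives $\rho\mathbf G_j\mathbf u+\mathbf z_j$. If $l<L$, it uses $\mathbf G_j^{\mathsf T}/g_j$, the matrix version of the combining rule of [6]. If $l=L$, the destination applies $\mathbf G_D^{\mathsf T}$ itself. In both cases the destination obtains

$$\rho\Gamma_r\mathbf u+\sum_j\mathbf G_j^{\mathsf T}\mathbf z_j.$$

By (10), the noise has covariance $\Gamma_r\mathbf I$, so the rate is $\frac12\log(1+\rho^2\Gamma_r)$. Apply Lemma 1 and let $\rho\to1$. ∎

**Remark 1.** If the gains into layer $l$ are nonnegative, the triangle inequality shows that equal unit rows are optimal in (7). Then $\Gamma_r=\sum_{j\in\mathcal L_l}P_{R,j}$ for every $r$. In this case no block length or period improves the rate of [6]. The formula does not extend to signed gains, as $\mathbf A=(1,-1)$ shows. Positive gains are assumed explicitly in [7].

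**Remark 2.** To exceed $C_\infty$, a code needs a nonlinear relay in layers $1,\dots,l-1$ and another in layers $l,\dots,L-1$. To see this, consider a code of length $N$. By (8), the signal arriving at layer $l$ is a vector in $\mathbb R^{mN}$ of expected energy at most $N\Gamma_\infty$.

If the earlier relays are linear, reveal and subtract their noises. The remaining signal has no greater expected energy and lies in a fixed subspace of dimension at most $N$. If the later relays are linear, the destination depends on layer $l$ only through the projection onto such a subspace. Either way, the message crosses at most $N$ unit-noise Gaussian channels with total energy at most $N\Gamma_\infty$. A reliable rate is therefore at most $C_\infty$.

### D. Largest Gain over Scalar ANC

Let $\mu_k$ be the expected norm of a standard Gaussian vector in $\mathbb R^k$, and put $\gamma(k)=\mu_k^2/k$. The sequence $\gamma(k)=1-\frac1{2k}+O(k^{-2})$ increases from $2/\pi$ to $1$ [13].

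The next theorem follows from (9) and a comparison of $\Gamma_r$ with $\Gamma_\infty$. The cases $r=1$ and $m\to\infty$ of this comparison are in [14], and the extremal configuration is the one analyzed in [13]. We include a short proof for all $r$ and $m$.

**Theorem 4.** *Suppose that the only noisy layer has $m$ nodes, and let $r=pd^2$. If $r\ge m$, then $C_{p,d}=C_\infty$. If $r<m$, then*

$$C_\infty-C_{p,d}\le\frac12\log\frac{\gamma(m)}{\gamma(r)}, \tag{11}$$

*and the constant is best possible, even for $L=3$. In particular, the supremum of $C_\infty-C_{1,1}$ over all networks with real gains and one noisy layer is $\frac12\log(\pi/2)$.*

*Proof.* Let $\mathbf a_i$ be the columns of $\mathbf A$. Write $\|\mathbf A\mathbf V\|_F$ as the maximum of $\operatorname{tr}(\mathbf W^{\mathsf T}\mathbf A\mathbf V)$ over $\|\mathbf W\|_F=1$, and maximize over $\mathbf V$ first. This gives

$$\sqrt{\Gamma_r}=\max_{\mathbf W\in\mathbb R^{m\times r},\ \|\mathbf W\|_F=1}\ \sum_i\|\mathbf W^{\mathsf T}\mathbf a_i\|. \tag{12}$$

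The sum depends on $\mathbf W$ only through the $m\times m$ matrix $\mathbf W\mathbf W^{\mathsf T}$. Hence $\Gamma_r=\Gamma_m=\Gamma_\infty$ for $r\ge m$.

Now let $r<m$. Let $\mathbf W$ attain (12) for $\Gamma_m$, and let $\mathbf U$ be a uniformly random $m\times r$ matrix with orthonormal columns. Then

$$\frac{\mu_r}{\mu_m}\sqrt{\Gamma_m}\overset{(a)}{=}E\sum_i\|\mathbf U^{\mathsf T}\mathbf W^{\mathsf T}\mathbf a_i\|\overset{(b)}{\le}\sqrt{\Gamma_r}\,E\|\mathbf W\mathbf U\|_F\overset{(c)}{\le}\sqrt{\frac{r\Gamma_r}{m}}.$$

Here:

(a) holds because the first $r$ coordinates of a uniform unit vector in $\mathbb R^m$ have expected norm $\mu_r/\mu_m$, as the norm and direction of a Gaussian vector are independent;

(b) is (12), applied to $\mathbf W\mathbf U$;

(c) follows from $E\|\mathbf W\mathbf U\|_F^2=r/m$.

Thus $(1+\Gamma_m)/(1+\Gamma_r)\le\Gamma_m/\Gamma_r\le\gamma(m)/\gamma(r)$, which proves (11).

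For tightness, take $L=3$ and $l=2$, with unit gains on the first and last hops. Let $\mathbf a_1,\mathbf a_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^m$. As $n\to\infty$, the strong law gives

$$\frac1n\sum_{i\le n}\|\mathbf W^{\mathsf T}\mathbf a_i\|\longrightarrow E\Big(\sum_{a\le r}s_a^2\xi_a^2\Big)^{1/2},$$

where the $s_a$ are the singular values of $\mathbf W$ and the $\xi_a$ are independent standard Gaussians. Almost surely, the convergence is uniform on $\|\mathbf W\|_F=1$, because the Lipschitz constants $\frac1n\sum_i\|\mathbf a_i\|$ stay bounded.

The limit is concave and symmetric in $(s_a^2)$. Its maximum is therefore $\mu_r/\sqrt r$, attained at equal singular values. Hence $\Gamma_r/n^2\to\gamma(r)$ for every $r\le m$, and the left side of (11) tends to the right side. The last assertion follows with $r=1$ and $m\to\infty$. ∎

For $p=1$ and $d=1,2,3$, the worst-case losses over all $m$ are about $0.326$, $0.089$, and $0.040$ bit. For large $d$, the worst-case loss is asymptotic to $(\log e)/(4d^2)$.

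The known ranks of extreme correlation matrices [18] determine when the loss vanishes.

**Theorem 5.** *Let $r=pd^2$. The equality $C_{p,d}=C_\infty$ holds for all networks with real gains, a single noisy layer $l$, and $n$ nodes in layer $l-1$ if and only if $(r+1)(r+2)>2n$. For $p=1$, the least block length that always suffices is thus $(2n)^{1/4}+O(1)$.*

*Proof.* The maximum in (8) is attained at an extreme point $\mathbf Q=\mathbf V\mathbf V^{\mathsf T}$, where $\mathbf V$ has full column rank $s$. If $s(s+1)/2>n$, some nonzero symmetric $\boldsymbol\Delta$ makes the diagonal of $\mathbf V\boldsymbol\Delta\mathbf V^{\mathsf T}$ zero. Both matrices $\mathbf V(\mathbf I\pm\varepsilon\boldsymbol\Delta)\mathbf V^{\mathsf T}$ are then feasible for small $\varepsilon$, a contradiction. So $s(s+1)\le2n$, and the stated condition gives $s\le r$.

Conversely, suppose $(r+1)(r+2)\le2n$. Let the $n$ rows of $\mathbf V$ run through all vectors $\mathbf e_a$ and $(\mathbf e_a+\mathbf e_b)/\sqrt2$, $a<b$, in $\mathbb R^{r+1}$, with repetitions if needed. Let the rows of $\mathbf A$ be an orthonormal basis of the column space of $\mathbf V$, and use this matrix in the three-hop network above.

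Every feasible $\mathbf Q$ satisfies $\operatorname{tr}(\mathbf A\mathbf Q\mathbf A^{\mathsf T})\le\operatorname{tr}\mathbf Q\le n$. Equality holds throughout exactly when $\mathbf Q$ has unit diagonal and equals $\mathbf V\boldsymbol\Delta\mathbf V^{\mathsf T}$ for a symmetric $\boldsymbol\Delta$. The choice of rows forces $\boldsymbol\Delta=\mathbf I$. The unique optimum has rank $r+1$, so $\Gamma_r<\Gamma_\infty$. ∎

## V. Examples with Two Noisy Layers

We now let layer 1 and the destination both be noisy. Write $S_1=\sum_{j\in\mathcal L_1}P_{R,j}$ and $S_2=P_{R,D}$. By the cut around the source, no code exceeds the rate $\frac12\log(1+S_1)$. Define

$$R_0(a,b)=\frac12\log\Big(1+\frac{ab}{1+a+b}\Big)=\frac12\log(1+a)-\frac12\log\Big(1+\frac a{1+b}\Big). \tag{13}$$

**Theorem 6.** *For each of the two statements below, there are an integer $q\ge2$ and a constant $\kappa>0$ with the following property. For all $S_1,S_2>0$ and all $n=q^K$ with $K\ge1$, the statement holds for some network with these received powers. The network has nonnegative gains, at most $2n$ nodes per layer, and $O(\log n)$ layers, and only layer 1 and the destination are noisy.*

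1. *For all $p$,*
$$C_{p,1}\le\sqrt{S_1S_2}\,n^{-\kappa},\qquad\text{while}\qquad C_{1,2}\ge R_0(S_1,S_2).$$

2. *Let $d\ge1$ be fixed in advance, so that $q$ and $\kappa$ may depend on it. For all $p$ and all $d'\le d$,*
$$C_{p,d'}\le\sqrt{S_1S_2}\,n^{-\kappa},\qquad\text{while}\qquad C_{1,d+1}\ge\frac{R_0\big((d+1)S_1,(d+1)S_2\big)}{d+1}.$$

**Remark 3.** Take $S_1=n^{\kappa/2}$ and $S_2=n^\kappa$, and let $n\to\infty$ after $\delta\to0$. In both parts the upper bound tends to zero, while the lower bound grows in proportion to $\log n$. In part 1, (13) also shows that the gap between $C_{1,2}$ and the network capacity tends to zero.

The proof occupies the rest of this section. We first give a common construction and its upper bound. Examples 1 and 2 then prove the two parts.

### A. Construction and Upper Bound

A *cell* is a layered network with $q$ input nodes, $q$ output nodes, and possibly a layer of inner relays. Once $d\times d$ matrices are assigned to the inner relays, output $v$ receives $\sum_i\mathbf M_{vi}\mathbf x_i$ plus noise generated within the cell. Here $\mathbf x_i$ is the block sent by input $i$.

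**Definition 4.** Let $0<\eta\le1/4$. A cell is $(d,\eta)$-lossy if, for all inner matrices and all vectors $\mathbf b_i,\mathbf c_v\in\mathbb R^d$,

$$\sum_{v,i}\big(\mathbf c_v^{\mathsf T}\mathbf M_{vi}\mathbf b_i-1\big)^2\ge\eta. \tag{14}$$

In words, if each input holds one number, then $d$ channel uses do not let all outputs compute the sum linearly. Padding with zeros shows that such a cell is also $(d',\eta)$-lossy for $d'\le d$.

We connect copies of a cell as in a fast Fourier transform. There are levels $0,\dots,K$, each with $n=q^K$ relays labelled by $\{1,\dots,q\}^K$. For every set of $q$ labels that differ only in coordinate $k$, one cell joins their nodes at level $k-1$ to their nodes at level $k$. Its inputs and outputs are numbered by that coordinate.

The source reaches each node of level 0 with gain $\sqrt{S_1/n}$. Each node of level $K$ reaches $D$ with gain $\sqrt{S_2}/n$. The source and the nodes of level $K$ have power 1, and all other relays have power $1/\delta$. Thus the noisy layers are level 0 and $D$, with received powers $S_1$ and $S_2$.

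**Lemma 2.** *If the cell is $(d,\eta)$-lossy, then for every $p$ and $\delta$, every $(p,d)$ scheme satisfies*

$$R\le\sqrt{S_1S_2}\,\theta^{K/4},\qquad\text{where }\theta=1-\frac{\eta}{2q^2}. \tag{15}$$

*Proof.* Fix a coordinate $a$ of $\mathbf u$. The column $\mathbf f_j=\mathbf F_j\mathbf e_a$ is supported on one block, and until (18) we restrict all vectors and matrices to that block. Define

$$\sigma_j=\mathbf f_j^{\mathsf T}\mathbf N_j^{-1}\mathbf f_j=\max_{\mathbf c\in\mathbb R^d}\left(2\mathbf c^{\mathsf T}\mathbf f_j-\mathbf c^{\mathsf T}\mathbf N_j\mathbf c\right). \tag{16}$$

Consider a cell between levels $k-1$ and $k$, with values $\sigma_i$ at its inputs and $\sigma'_v$ at its outputs. We claim that

$$\sum_v(\sigma'_v)^2\le\theta q^2\sum_i\sigma_i^2. \tag{17}$$

The inputs differ in coordinate $k$, which earlier cells do not change. They therefore have no relay ancestor in common, and their noises $\mathbf w_i$ are independent.

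Let $\mathbf c_v$ attain (16) at output $v$. Put $\mathbf b_i=\mathbf B_i\mathbf f_i/\sigma_i$, or $\mathbf b_i=\mathbf 0$ if $\sigma_i=0$. Define

$$\tau_{vi}=\mathbf c_v^{\mathsf T}\mathbf M_{vi}\mathbf b_i,\qquad \mathbf t_{vi}=\mathbf B_i^{\mathsf T}\mathbf M_{vi}^{\mathsf T}\mathbf c_v,\qquad\Sigma=\sum_i\sigma_i.$$

Then $\mathbf t_{vi}^{\mathsf T}\mathbf f_i=\sigma_i\tau_{vi}$, and

$$
\begin{aligned}
\sigma'_v&\overset{(a)}{\le}\sum_i\left(2\mathbf t_{vi}^{\mathsf T}\mathbf f_i-\mathbf t_{vi}^{\mathsf T}\mathbf N_i\mathbf t_{vi}\right)\\
&\overset{(b)}{\le}\sum_i\sigma_i\left(2\tau_{vi}-\tau_{vi}^2\right)=\Sigma-\sum_i\sigma_i(\tau_{vi}-1)^2.
\end{aligned}
$$

Here:

(a) uses the independence of the input noises and drops the noise generated within the cell;

(b) is the Schwarz inequality $(\mathbf t^{\mathsf T}\mathbf f_i)^2\le\sigma_i\,\mathbf t^{\mathsf T}\mathbf N_i\mathbf t$.

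It follows that $\sigma'_v\le\Sigma$. By (14), also $\sum_v\sigma'_v\le q\Sigma-\eta\min_i\sigma_i$. Consequently,

$$\sum_v(\sigma'_v)^2\le q\Sigma^2-\eta\Sigma\min_i\sigma_i.$$

If $\min_i\sigma_i\ge\Sigma/(2q)$, the right side is at most $\theta q\Sigma^2$, and (17) follows from $\Sigma^2\le q\sum_i\sigma_i^2$. Otherwise,

$$\sum_i\sigma_i^2=\frac{\Sigma^2}q+\sum_i\Big(\sigma_i-\frac\Sigma q\Big)^2\ge\frac{\Sigma^2}q\Big(1+\frac1{4q}\Big).$$

Then $q\Sigma^2\le(1-\frac1{4q+1})q^2\sum_i\sigma_i^2$. Since $\eta\le1/4$, we have $1-\frac1{4q+1}\le\theta$, and (17) holds again.

At level 0, every $\sigma_j$ equals $S_1\|\mathbf B_S\mathbf e_a\|^2/n$. Sum (17) over the cells of each stage, and use $n=q^K$. At level $K$ this gives

$$\frac1n\sum_j\sigma_j\le\Big(\frac1n\sum_j\sigma_j^2\Big)^{1/2}\le\theta^{K/2}S_1\|\mathbf B_S\mathbf e_a\|^2. \tag{18}$$

We return to whole frames. Summing (18) over $a$ and using $\|\mathbf B_S\|_F^2\le T$ yields

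$$\frac1n\sum_j\|\mathbf N_j^{-1/2}\mathbf F_j\|_F^2\le\theta^{K/2}S_1T.$$

The power constraint at level $K$ implies $\|\mathbf B_j\mathbf N_j^{1/2}\|_F^2\le T$. Hence

$$\|\mathbf F_D\|_*\le\frac{\sqrt{S_2}}n\sum_j\|\mathbf B_j\mathbf N_j^{1/2}\|_F\,\|\mathbf N_j^{-1/2}\mathbf F_j\|_F\le T\sqrt{S_1S_2}\,\theta^{K/4}.$$

Finally, $\mathbf N_D\succeq\mathbf I$ and $\log(1+s^2)\le2s$ for $s\ge0$. So (4) gives $R\le\|\mathbf F_D\|_*/T$, which proves (15). ∎

Thus a lossy cell gives the upper bound of Theorem 6 with $\kappa=\log(1/\theta)/(4\log q)$.

### B. Example 1: Two Symbols Approach the Capacity

Take $q=4$ and eight inner relays, joined to the inputs and outputs by links of gain 1 as follows.

| Inner relay | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Hears inputs | 1, 2 | 1 | 2 | 3, 4 | 4 | 3 | 1, 3 | 2, 4 |
| Reaches outputs | 1, 2 | 1 | 2 | 1 | 1, 2 | 2 | 3, 4 | 3, 4 |

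With amplification gains $\beta_1,\dots,\beta_8$, the transfer matrix is

$$(M_{vi})=\begin{pmatrix}\beta_1+\beta_2&\beta_1&\beta_4&\beta_4+\beta_5\\ \beta_1&\beta_1+\beta_3&\beta_6&\beta_5\\ \beta_7&\beta_8&\beta_7&\beta_8\\ \beta_7&\beta_8&\beta_7&\beta_8\end{pmatrix}.$$

*The cell is $(1,1/64)$-lossy.* Otherwise there are real numbers for which every $\tau_{vi}=c_vM_{vi}b_i$ lies in $(7/8,9/8)$. Cancelling common factors gives

$$\Big(\frac79\Big)^5<\frac{\tau_{12}\tau_{13}\tau_{24}\tau_{31}\tau_{34}}{\tau_{14}^2\tau_{21}\tau_{32}\tau_{33}}=\frac{\beta_4\beta_5}{(\beta_4+\beta_5)^2}\le\frac14.$$

This is impossible, since $(7/9)^5>0.28$.

*Blocks of two symbols compute the sum.* Regard a block as a complex number. Multiplication by a complex gain is then a real $2\times2$ matrix. Let $\omega=e^{\mathrm i\pi/3}$, so that $1+\omega^2=\omega$, and choose

$$(\beta_1,\dots,\beta_8)=(\omega,\ 1-\omega,\ \omega^2-\omega,\ 1,\ \omega^2,\ \omega,\ 1,\ \omega).$$

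Then $M_{vi}=\phi_v\psi_i$, where $\phi=(1,\omega,1,1)$ and $\psi=(1,\omega,1,\omega)$. Let input $i$ divide its block by $\psi_i$, and let output $v$ divide what it receives by $\phi_v$. In the ideal network, every output obtains the sum of the four input blocks.

Let the source send $\mathbf u$. After $K$ stages, every node of level $K$ holds the sum of all blocks received at level 0. This sum is $\sqrt n(\sqrt{S_1}\,\mathbf u+\mathbf z)$, with $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$. Each node scales it to unit power, so that

$$\mathbf y_D=\sqrt{\frac{S_2}{1+S_1}}\left(\sqrt{S_1}\,\mathbf u+\mathbf z\right)+\mathbf z_D. \tag{19}$$

The rate is $R_0(S_1,S_2)$. To apply Lemma 1, multiply the matrices of the source and of level $K$ by $\rho<1$, and then let $\rho\to1$. This proves part 1 of Theorem 6.

### C. Example 2: No Fixed Block Length Suffices

Take $q=d+1$ and no inner relays. The gain from input $i$ to output $v$ is $h_{i,v}=1$ if $i=v$, and $h_{i,v}=2$ otherwise.

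*The cell is $(d,1/4)$-lossy.* The matrix $\mathbf Z=(\mathbf c_v^{\mathsf T}\mathbf b_i)$ has rank at most $d<q$, so it has a unit null vector $\boldsymbol\xi$. The matrix $\mathbf Y=(1/h_{i,v})=\frac12(\mathbf I+\mathbf 1\mathbf 1^{\mathsf T})$ has smallest singular value $1/2$. Since all gains are at least 1,

$$\sum_{v,i}(h_{i,v}Z_{vi}-1)^2\ge\|\mathbf Z-\mathbf Y\|_F^2\ge\|\mathbf Y\boldsymbol\xi\|^2\ge\frac14.$$

*Blocks of $q$ symbols compute the sum.* Input $i$ sends its number in slot $i$ and is silent in the other slots. Output $v$ divides slot $i$ by $h_{i,v}$ and adds the results. In the ideal network it obtains the sum of the inputs.

Let the source send one symbol of energy $q$ per block, and let each node of level 0 keep its noisy copy of that symbol. Every node of level $K$ obtains the sum of all these copies and forwards it in the first slot with energy $q$. The destination sees one scalar use of (19) per block, with $S_1,S_2$ replaced by $qS_1,qS_2$. The rate is $R_0(qS_1,qS_2)/q$. Lemma 1, applied as in Example 1, proves part 2 of Theorem 6. ∎

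## VI. Conclusion

In the generalized high-SNR regime, linear relays with block length $d$ and period $p$ have the limiting rate $\frac12\log(1+\Gamma_{pd^2})$. They add nothing to scalar ANC for nonnegative gains, and at most $\frac12\log(\pi/2)$ bit for real gains. The restriction to one noisy layer is essential: with two, no fixed block length achieves a constant gap to, or a constant fraction of, the best linear rate in all networks.

The two noisy layers in our examples are a growing distance apart. We have not determined the largest gain from memory when they are adjacent or a bounded distance apart.
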